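\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\fR}{f_{\mathrm{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Lower bounds for Douglas-Rachford and RRR\\ in real phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levin and Bendory showed that, in real phase retrieval, the relaxed-reflect-reflect (RRR) algorithm is a gradient method that converges locally for every step size $\beta\in(0,2)$. We prove lower bounds on its global running time.
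Consider any real $m\times n$ sensing matrix and nonzero magnitudes $b$ for which $M=\|b\|_2^4/\|b\|_4^4$ is at least a large multiple of $n$. For each $\beta\in(1,2)$, RRR started from any point plus sufficiently strong white noise stays far from its fixed points for $\exp(cM/n)$ iterations, with high probability. For integer matrices with sufficiently few distinct magnitudes, it stays away forever.
For Douglas-Rachford ($\beta=1$), started uniformly in the convex hull of the magnitude constraint, we obtain a polynomial lower bound. For highly oversampled Gaussian matrices, the two bounds are of order $\exp(cm/n)$ and $\sqrt{m/n}/\log m$.
Finally, for Gaussian matrices with $m=n+1$ or $m=n+2$ and any $\beta\in(0,1]$, RRR started from random signs never finds the solution, with probability tending to one.
\end{abstract}

\section{Introduction}

Let $A\in\RR^{m\times n}$ be a sensing matrix and let $b=|Ax_0|$ be the entry-wise magnitudes of the measurements of a signal $x_0\in\RR^n$. Real phase retrieval asks for a point of the column space $\col(A)$ that also lies in
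\begin{equation*}
\B=\{y\in\RR^m:\ |y|=b\}.
\end{equation*}
With $P_A$ and $P_\B$ the projectors onto these two sets, the relaxed-reflect-reflect (RRR) algorithm~\cite{Elser17} iterates
\begin{equation}\label{eq:RRR}
y_{t+1}=y_t+\beta\big(2P_AP_\B(y_t)-P_A(y_t)-P_\B(y_t)\big),\qquad \beta\in(0,2).
\end{equation}
The choice $\beta=1$ is the Douglas-Rachford algorithm.

Levin and Bendory~\cite{LB} observed that~\eqref{eq:RRR} is gradient descent, with step size $\beta$, on
\begin{equation}\label{eq:fR}
\fR(y)=\|y-P_AP_\B(y)\|_2^2-\tfrac12\big(\|y-P_A(y)\|_2^2+\|y-P_\B(y)\|_2^2\big).
\end{equation}
They proved that every critical point of $\fR$ corresponds to a solution, and that RRR converges linearly near a solution with nonzero entries for all $\beta\in(0,2)$. They left global convergence open, and suggested that the theory of non-convex first-order methods might explain the global behavior. There is a good precedent: for Gaussian $A$ with $m\ge n\operatorname{polylog} m$, randomly initialized gradient descent on the usual least-squares loss needs only logarithmically many iterations~\cite{CCFM}.

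We show that the local theory does not extend in this way. Let $M=\|b\|_2^4/\|b\|_4^4$, which is about $m/3$ for Gaussian $A$, and assume that no magnitude vanishes. Our results are as follows.
\begin{itemize}
\item Let $\beta\in(1,2)$, and let $A$ be \emph{any} real matrix for which $M/n$ is large. If the starting point carries enough white noise, then with high probability RRR stays at a distance of order $\|b\|_2$ from its fixed points for $\exp(cM/n)$ iterations. This holds even if the noise is added to the solution itself (Theorem~\ref{thm:exp}). If $A$ has integer entries and $b$ takes sufficiently few distinct values, it holds for all time (Theorem~\ref{thm:int}).
\item For Douglas-Rachford, started uniformly in the convex hull of $\B$, the signs of the iterates stay nearly uncorrelated with the true signs for $\|b\|_2/(\|b\|_\infty\sqrt n)$ iterations, up to a logarithmic factor and with high probability. A similar bound holds for strong white noise and for $\beta$ near one (Theorem~\ref{thm:DR}).
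\item For Gaussian $A$ with $m-n\in\{1,2\}$ and any $\beta\in(0,1]$, RRR started from random signs never converges, with probability tending to one (Theorem~\ref{thm:few}). The convergence question of~\cite{LB} therefore has a negative answer on typical instances of this size.
\end{itemize}
In the first two items, the lower bound \emph{grows} with the oversampling ratio. The cause is arithmetic: modulo $\col(A)$, the gradient of $\fR$ is a vertex of the box $\B$, so a constant step size confines the iterates to a lattice plus a subspace.

Sections~\ref{sec:problem} and~\ref{sec:DR} fix the setting and review earlier work. Section~\ref{sec:lattice} describes the lattice structure, and Section~\ref{sec:analysis} states the theorems.

\section{The real phase retrieval problem}\label{sec:problem}

Throughout, $b[i]>0$ for all $i$, and $\|\cdot\|$ is the Euclidean norm. We abbreviate $P=P_A=AA^\dagger$ and $Q=I-P$. The second projector is $P_\B(y)=b\odot\sign(y)$, where we put $\sign(0)=1$ so that $P_\B(y)$ always lies in $\B$. As in~\cite{LB}, the points that correspond to a solution form the set
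\[
\Sol=\{y\in\RR^m:\ Py=P_\B(y)\},
\]
which is also the set of fixed points of~\eqref{eq:RRR}.

We give the $i$th measurement the weight $w_i=b[i]^2/\|b\|^2$. Then $M=1/\sum_iw_i^2$ is the effective number of measurements, and $\|b\|^2/\|b\|_\infty^2\le M\le m$. Two kinds of random initialization will appear.

\begin{defn}
Let $\mu\in\RR^m$ be fixed. A \emph{white-noise start} with center $\mu$ is $y_0\sim N(\mu,\sigma^2I)$. A \emph{box start} with center $\mu$ has independent entries, with $y_0[i]-\mu[i]$ uniform on $[-\beta b[i],\beta b[i]]$.
\end{defn}

For $\beta=1$ and $\mu=0$, a box start is a uniform point of the convex hull of $\B$.

Along a trajectory we write
\[
s_t=P_\B(y_t),\qquad p_t=Ps_t,\qquad u_t=Py_t.
\]
The size of $p_t$ measures progress. Indeed,
\begin{equation}\label{eq:progress}
|\ip{s_t}{Ax_0}|\le\|p_t\|\,\|b\|,\qquad
\|\nabla\fR(y_t)\|^2=\|u_t-p_t\|^2+\|b\|^2-\|p_t\|^2 .
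\end{equation}
Thus, when $\|p_t\|\ll\|b\|$, about half of the signs of $y_t$ (by weight) are wrong, and the gradient is large.

\section{Douglas-Rachford and its convergence}\label{sec:DR}

For two closed convex sets that intersect, the relaxed Douglas-Rachford iteration converges for every $\beta\in(0,2)$~\cite{EB}. In phase retrieval, local convergence is known for coded diffraction patterns~\cite{CF} and, in the real case, for the whole range of step sizes~\cite[Proposition~7]{LB}.

Several non-convex examples of failure are known. Douglas-Rachford can cycle for a line and three points~\cite{BN}, and for a sparse affine feasibility problem~\cite{HLN}. Noll~\cite{Noll} lifted a non-convergent example to phase retrieval with a specially built prior set. Closest to our mechanism is the work of Bauschke, Dao and Lindstrom~\cite{BDL} on a hyperplane and two points, where cycling in the infeasible case depends on whether a ratio of distances is rational. These results concern particular configurations. Our main bounds apply to every real sensing matrix with enough measurements, and to most starting points.

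In experiments on hard instances, RRR is usually run with a step size well below one~\cite{Elser18,ELB}. Lal~\cite{Lal} analyzed the small-step limit under local assumptions, and proposed a heuristic model for the loss of performance as $\beta$ approaches one. Theorems~\ref{thm:exp} and~\ref{thm:DR} prove such a loss for oversampled real phase retrieval.

Two ideas below come from other fields. The state of a one-bit sigma-delta quantizer evolves by translations modulo a lattice~\cite{Gray}, and a uniform dither makes the quantization error uniform~\cite{Schuchman}. We treat each entry of the RRR iterate as such a quantizer, with the random start as its dither. The proof of Theorem~\ref{thm:few} views the entries as relays with memory, as in Preisach models of hysteresis~\cite{Mayergoyz}.

\section{RRR modulo a lattice}\label{sec:lattice}

Splitting~\eqref{eq:RRR} along $\col(A)$ and its orthogonal complement gives
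\begin{equation}\label{eq:split}
u_{t+1}=(1-\beta)u_t+\beta p_t,\qquad Qy_{t+1}=Qy_t-\beta Qs_t .
\end{equation}
Define the lattice $\Lambda=2\beta b\odot\ZZ^m$ and the function
\[
X(y)=2\ip{b}{|y|}-\beta\|b\|^2-\beta\|PP_\B(y)\|^2 .
\]

\begin{prop}\label{prop:id}
Every trajectory of RRR satisfies
\begin{equation}\label{eq:lattice}
y_t\equiv y_0+t\beta b+\xi_t \pmod\Lambda,
\end{equation}
where $\xi_t\in\col(A)$ and $\big\|\xi_t-\big((1-\beta)^t-1\big)u_0\big\|\le4t\|b\|$. Moreover,
\begin{equation}\label{eq:energy}
\|y_t\|^2-\|y_{t+1}\|^2=\beta X(y_t)+2\beta(\beta-1)\|p_t\|^2+\beta(2-\beta)\|p_t-u_t\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Summing~\eqref{eq:split} gives $y_t=y_0-\beta\sum_{j<t}s_j+\xi_t$, with
\[
\xi_t=u_t-u_0+\beta\sum_{j<t}p_j=\big((1-\beta)^t-1\big)u_0+\beta\sum_{j<t}\big(1+(1-\beta)^{t-1-j}\big)p_j .
\]
Since $-\beta s_j\equiv\beta b\pmod\Lambda$ whatever the signs, the first claim follows. For the second, add the identities
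\begin{align}
\|Qy_{t+1}\|^2-\|Qy_t\|^2&=-\beta X(y_t)+2\beta\ip{u_t}{p_t}-2\beta^2\|p_t\|^2,\label{eq:Qenergy}\\
\|u_{t+1}\|^2-\|u_t\|^2&=2\beta\ip{p_t}{p_t-u_t}-\beta(2-\beta)\|p_t-u_t\|^2,\label{eq:Penergy}
\end{align}
which follow from~\eqref{eq:split} by expanding the squares.
\end{proof}

Suppose that the entries of $y_0$ are equidistributed modulo $\Lambda$. By~\eqref{eq:lattice}, RRR can alter these $m$ residues only through the $n$ parameters of $\xi_t$. We will see that, when $M\gg n$, no shift of less than exponential length destroys the equidistribution, and that equidistribution forces $X(y_t)\ge0$ up to a small error. On the other hand, every $y\in\Sol$ satisfies
\begin{equation}\label{eq:onS}
\ip{b}{|y|}=\ip{y}{Py}=\|b\|^2,\qquad\text{so}\qquad X(y)=2(1-\beta)\|b\|^2 .
\end{equation}
For $\beta>1$ these two facts are incompatible. The same threshold appears in~\eqref{eq:energy}, whose middle term changes sign at $\beta=1$.

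\section{Analysis}\label{sec:analysis}

In the first three theorems, $A$ and $x_0$ are deterministic and only $y_0$ is random. The proofs appear in Section~\ref{sec:proofs}.

\paragraph{Step sizes above one.}
Our main result is an exponential lower bound.

\begin{thm}\label{thm:exp}
For every $\beta\in(1,2)$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that $M\ge n/c$, and put $T=\exp(cM/n)$. Let $y_0$ be a box start, or a white-noise start with $\sigma^2\ge\|b\|^2/(cM)$, with any center. Then, with probability at least $1-2e^{-cM}$, the following hold for all $t\le T$:
\begin{enumerate}
\item $\dist(y_t,\Sol)\ge\frac1{100}(\beta-1)^{3/2}\|b\|$;
\item if $t\ge\|y_0\|^2/(c\|b\|^2)$, then all but $\varepsilon t$ of the indices $j<t$ satisfy
\[
\|p_j\|\le\varepsilon\|b\|,\qquad \|u_j\|\le\varepsilon\|b\|,\qquad
\Big|\fR(y_j)-\frac{\beta-1}2\|b\|^2\Big|\le\varepsilon\|b\|^2 .
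\]
\end{enumerate}
\end{thm}

Although $\fR$ has no spurious critical points, gradient descent thus spends most of its time at the positive level $(\beta-1)\|b\|^2/2$, with a large gradient by~\eqref{eq:progress}. For Gaussian $A$, the noise condition only asks that $\sigma$ be at least a constant multiple of a typical magnitude, and $T$ is superpolynomial in $m$ once $m/(n\log m)\to\infty$.

The theorem fails for every $\beta<1$. Take $A=(1,\dots,1)^T$, $x_0=1$, and a box start centered at $Ax_0$. As long as all entries are positive, $y_t[i]=y_0[i]-(1-(1-\beta)^t)(\bar y-1)$, where $\bar y$ is the average entry of $y_0$. With probability tending to one as $m\to\infty$, we have $|\bar y-1|<1-\beta$. The entries then remain positive, and RRR converges linearly to a point of $\Sol$.

\paragraph{Integer data.}
For integer matrices, the shifts $\xi_t$ may occupy only a small part of $\RR^m/\Lambda$, however large $t$ is.

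\begin{thm}\label{thm:int}
The constant $c=c(\beta,\varepsilon)$ can be chosen so that the following also holds. Suppose that $A$ has integer entries, that its rows have $\ell_1$ norm at most $L$, and that $b$ takes $D$ distinct values. If $M\ge Dn\log(2L)/c$, then Theorem~\ref{thm:exp} holds with $T=\infty$.
\end{thm}

For example, let $A$ have independent uniform $\pm1$ entries, and let $x_0\in\{\pm1\}^n$ with $n$ odd and large. Then $L=n$ and, with high probability, $M\ge m/4$ and $D=O(\sqrt{n\log m})$. The theorem therefore applies whenever $m\ge n^{3/2}\log^2n$.

\paragraph{Step sizes near one.}
At $\beta=1$ the obstruction~\eqref{eq:onS} disappears, but progress is still slow.

\begin{thm}\label{thm:DR}
There are absolute constants $C,c>0$ with the following property. Let $\beta\in[\frac12,\frac32]$ and $y_0\sim N(0,\sigma^2I)$. Suppose that $\sigma\ge\|b\|_\infty$ and that $R:=\|b\|/(\sigma\sqrt n)\ge C$. Then, with probability at least $1-R^{-n}$, for all $t\ge0$,
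\[
\frac{\|u_t\|^2+\|p_t\|^2}{\|b\|^2}\le C\,\frac{\|b\|_\infty}{\sigma}+C(t+1)\left((1-\beta)_++\frac{\sqrt{\log R}}{R}+e^{-c\sigma^2/\|b\|_\infty^2}\right).
\]
For a box start with center $0$, the same holds with $R:=\|b\|/(\|b\|_\infty\sqrt n)\ge C$ and without the two terms that contain $\sigma$.
\end{thm}

Let $A$ be standard Gaussian, with $\|x_0\|=1$, $m\ge n\log^5m$ and $m\to\infty$. From a box start, the iterates of Douglas-Rachford have $\|p_t\|=o(\|b\|)$ for all $t=o(\sqrt{m/n}/\log m)$. From white noise with $\sigma=\log^2m$, the same holds for $t\le\sqrt{m/n}/\log^3m$.

\paragraph{Few measurements.}
For Gaussian $A$ and a fixed $x_0\neq0$, the solution is almost surely unique up to sign as soon as $m\ge n+1$. At this end of the range, small step sizes do not help.

\begin{thm}\label{thm:few}
Fix $\beta\in(0,1]$, $k\in\{1,2\}$ and $\varepsilon>0$. Let $m=n+k$, let $A$ have i.i.d.\ standard normal entries, let $x_0\ne0$ be deterministic, and let $y_0$ be uniform on $\B$. With probability tending to one as $n\to\infty$, at most $\varepsilon m$ entries of $y_t$ ever change sign, $P_\B(y_t)\notin\col(A)$ for every $t$, and the sequence $y_t$ does not converge.
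\end{thm}

\section{Discussion}

The local theory of~\cite{LB} treats all step sizes in $(0,2)$ alike, and its best rate is at $\beta=1$, where a single iteration suffices. From the random starts considered here, this same value needs polynomially many iterations in the oversampling ratio, and every larger value needs exponentially many. The absence of spurious critical points of $\fR$ is therefore not enough for a global guarantee.

The results have limits. Theorem~\ref{thm:exp} gives only a constant when $m/n$ is bounded. Its first part holds at every iteration, but its second part allows a small fraction of exceptional iterations, at which we do not control the signs. We do not know whether the bound for Douglas-Rachford is sharp, or whether Theorem~\ref{thm:few} holds for $k\ge3$. Finally, the lattice argument needs real measurements and a constant step size, and it says nothing about the complex problem.

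\section{Proofs}\label{sec:proofs}

We use Hoeffding's inequality, and the fact that a ball of radius $\rho$ in dimension at most $n$ has a $\delta$-net with at most $(1+2\rho/\delta)^n$ points; see~\cite{Vershynin}. The letter $C$ denotes constants that may change from line to line.

\subsection{Equidistribution}

Let $\nu_i$ be the total variation distance between the law of $y_0[i]$ modulo $2\beta b[i]$ and the uniform law, and let $\nu=\sum_iw_i\nu_i$. For a box start, $\nu=0$. For a white-noise start, the $j$th Fourier coefficient of this law has modulus $q^{j^2}$, where $q=\exp(-\pi^2\sigma^2/(2\beta^2b[i]^2))$. Hence $\nu_i\le\min\{1,\sum_{j\ge1}q^{j^2}\}\le2q$. Using $\beta<2$ and $2e^{-x}\le1/x$, we get
\begin{equation}\label{eq:nu}
\nu_i\le2e^{-\sigma^2/b[i]^2},\qquad \nu\le\frac{\|b\|^2}{M\sigma^2}.
\end{equation}

Call a function $F(z,\kappa)$ on $\RR^2$ \emph{admissible}, with constant $C_0$, if it is $2$-periodic in $z$, bounded by $C_0$, and $C_0$-Lipschitz on each strip $[j,j+1)\times\RR$, $j\in\ZZ$.

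\begin{lemma}\label{lem:unif}
Let $y_0$ have independent entries, and let each $F_i$ be an admissible function that may depend on $y_0[i]$. For $\xi,h\in\RR^m$, put
\[
G(\xi,h)=\sum_iw_iF_i\left(\frac{y_0[i]+\xi[i]}{\beta b[i]},\frac{h[i]}{b[i]}\right).
\]
Let $\beta\in[\frac12,2)$ and $\delta\in(0,\frac12)$. Let $\Xi\subset\RR^m$ be a fixed set that is covered, modulo $\Lambda$, by $N$ balls of radius $\delta^2\|b\|$. With probability at least $1-2N(5/\delta^2)^ne^{-c_0\delta^2M}$,
\[
G(\xi,h)\le\sup_{\xi',h'}\EE\, G(\xi',h')+C(\delta+\nu)
\]
for all $\xi\in\Xi$ and all $h\in\col(A)$ with $\|h\|\le2\|b\|$. Here $C$ and $c_0$ depend only on $C_0$.
\end{lemma}

\begin{proof}
Take a $\delta^2\|b\|$-net of at most $(5/\delta^2)^n$ points for $h$, and pair its points $h'$ with the $N$ centers $\xi'$. Since $\sum_iw_i^2=1/M$, Hoeffding's inequality shows that, with the stated probability, every pair has two properties. First, $G(\xi',h')\le\EE\, G(\xi',h')+\delta$. Second, the indices for which $(y_0[i]+\xi'[i])/(\beta b[i])$ lies within $\delta$ of an integer have total weight at most $3\delta+\nu$.

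Given $(\xi,h)$, choose a nearby pair. By periodicity we may assume $\|\xi-\xi'\|\le\delta^2\|b\|$. By Chebyshev's inequality, the indices at which either argument of $F_i$ moves by more than $\delta$ have total weight at most $5\delta^2$. Outside these two exceptional sets, the arguments stay in one strip and $F_i$ changes by at most $2C_0\delta$. On the exceptional sets it changes by at most $2C_0$.
\end{proof}

Let $r(z)=(z\bmod2)-1\in[-1,1)$, and let $[\kappa]_a$ denote the point of $[-a,a]$ nearest to $\kappa$. Checking the two signs of $z$ separately gives
\begin{equation}\label{eq:saw}
|z|\ge1+\sign(z)\,r(z).
\end{equation}

\begin{lemma}\label{lem:scalar}
The function $F^0(z,\kappa)=2\big|[\kappa]_1-r(z)\big|-1-[\kappa]_1^2$ is admissible, has mean zero over a period in $z$ for every $\kappa$, and satisfies
\[
1-2|z|+2\kappa\sign(z)-\kappa^2\le F^0(z,\kappa).
\]
\end{lemma}

\begin{proof}
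The left side is concave in $\kappa$ with its maximum at $\sign(z)$, so replacing $\kappa$ by $[\kappa]_1$ does not decrease it. The inequality then follows from~\eqref{eq:saw}. For $|\kappa|\le1$, the mean of $|\kappa-r|$ over $r\in[-1,1]$ is $(1+\kappa^2)/2$. Admissibility is clear.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

Put $\theta=\beta-1$. Constants in this proof may depend on $\beta$. We choose $\varepsilon'\le\theta/48$ small in terms of $\beta$ and $\varepsilon$, then $\delta$ small in terms of $\varepsilon'$, and finally $c\le\delta$ small in terms of $\delta$.

For a white-noise start, we may assume $\sigma^2=\|b\|^2/(cM)$, by conditioning on an independent Gaussian summand and absorbing it into the center $\mu$. Then $\nu\le c$ by~\eqref{eq:nu}. Since $n\le cM$ and $T\ge e$,
\[
\Pr\big(\|P(y_0-\mu)\|>T\|b\|\big)\le\Pr(\chi_n^2>cMT^2)\le2^{n/2}e^{-cMT^2/4}\le e^{-cM}.
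\]
For a box start this event is empty. Outside it, Proposition~\ref{prop:id} shows that for $t\le T$ the shift $\xi_t$ lies in the ball of $\col(A)$ with center $((1-\beta)^t-1)P\mu$ and radius $6T\|b\|$. Let $\Xi$ be the union of these balls. We may take $N=(T+1)(13T/\delta^2)^n$.

Apply Lemma~\ref{lem:unif} to $F^0$, to the tent function $F^1(z)=(1-8\dist(z,2\ZZ)/\theta)_+$, and to their translates by one in $z$. The translates account for the term $t\beta b$ in~\eqref{eq:lattice}. The total failure probability is at most
\[
\exp\big(2cM+Cn\log(1/\delta)-c_0\delta^2M\big)\le e^{-cM}.
\]
The means of $F^0$ and $F^1$ over a period are $0$ and $\theta/16$, and the corresponding expectations $\EE\,G$ differ from these by at most $C\nu$.

Fix $t\le T$, and put $z_i=y_t[i]/(\beta b[i])$ and $\kappa_i=p_t[i]/b[i]$. Since $\|p_t\|^2=2\ip{p_t}{s_t}-\|p_t\|^2$,
\[
X(y_t)=-\beta\|b\|^2\sum_iw_i\big(1-2|z_i|+2\kappa_i\sign(z_i)-\kappa_i^2\big).
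\]
Lemmas~\ref{lem:unif} and~\ref{lem:scalar}, with $h=p_t$, now give
\begin{equation}\label{eq:two}
X(y_t)\ge-\varepsilon'\|b\|^2,\qquad \sum_{i:\,|z_i|\le\theta/16}w_i\le2\sum_iw_iF^1(z_i)\le\frac\theta8+2\varepsilon' .
\end{equation}
The rest of the proof is deterministic.

For the first claim, let $y^*\in\Sol$ and $\rho=\|y_t-y^*\|/\|b\|$. Let $\alpha$ be the total weight of the indices where the signs of $y_t$ and $y^*$ differ. Since $P_\B(y^*)\in\col(A)$,
\[
\|p_t\|^2\ge\frac{\ip{s_t}{P_\B(y^*)}^2}{\|b\|^2}=(1-2\alpha)^2\|b\|^2\ge(1-4\alpha)\|b\|^2 .
\]
By~\eqref{eq:onS}, also $\ip{b}{|y_t|}\le(1+\rho)\|b\|^2$. The first inequality in~\eqref{eq:two} therefore yields
\[
8\alpha\ge4\beta\alpha\ge2\theta-2\rho-\varepsilon'.
\]
An index with differing signs and $|z_i|>\theta/16$ has $|y_t[i]-y^*[i]|\ge\theta b[i]/16$. So the second inequality in~\eqref{eq:two} yields $\alpha\le\theta/8+2\varepsilon'+256\rho^2/\theta^2$. Combining the two bounds and using $\varepsilon'\le\theta/48$,
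\[
\frac\theta{16}\le\frac\rho4+\frac{256\rho^2}{\theta^2}.
\]
This is impossible if $\rho<\theta^{3/2}/100$.

For the second claim, sum~\eqref{eq:energy} over $j<t$ and use $|X(y_j)|\le X(y_j)+2\varepsilon'\|b\|^2$:
\begin{equation}\label{eq:avg}
\frac1t\sum_{j<t}\Big(|X(y_j)|+2\theta\|p_j\|^2+(2-\beta)\|p_j-u_j\|^2\Big)\le\frac{\|y_0\|^2}t+2\varepsilon'\|b\|^2\le(c+2\varepsilon')\|b\|^2 .
\end{equation}
Expanding~\eqref{eq:fR} gives
\[
\fR(y_j)-\frac\theta2\|b\|^2=\frac12X(y_j)+\frac12\|u_j\|^2-2\ip{u_j}{p_j}+\Big(1+\frac\beta2\Big)\|p_j\|^2 .
\]
Hence $\|p_j\|^2$, $\|u_j\|^2$ and $|\fR(y_j)-\theta\|b\|^2/2|$ are each at most $C$ times the $j$th summand in~\eqref{eq:avg}. Markov's inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm:int}}

We take $\Xi=\col(A)$ in the preceding proof, so that no bound on $\xi_t$ is needed. Let $\xi=Ax$. For each value $a$ taken by $b$, reduce $x/(2\beta a)$ modulo $\ZZ^n$, and round the result down to a point $x_a$ of a grid of mesh $\delta^2/(4L)$ in $[0,1)^n$. Define $\xi'[i]=2\beta a\,(Ax_a)[i]$ whenever $b[i]=a$. Since $A$ is an integer matrix, $\xi[i]$ and $\xi'[i]$ differ by at most $\delta^2b[i]$ modulo $2\beta b[i]$.

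Thus we may take $N=(8L/\delta^2)^{nD}$. If $Dn\log(2L)\le cM$ and $c$ is small, the four applications of Lemma~\ref{lem:unif} fail with probability at most $e^{-cM}$. Otherwise~\eqref{eq:two} holds for all $t$, and both claims follow as before.

\subsection{Proof of Theorem~\ref{thm:DR}}

All constants in this proof are absolute. We first treat white noise. Put $\delta=C_1\sqrt{\log R}/R$ with $C_1$ large; the assumption $R\ge C$ ensures $\delta<\frac12$. Note that $M\ge\|b\|^2/\sigma^2=R^2n$.

The starting point has a large norm, so~\eqref{eq:energy} cannot be used directly. We first subtract the drift of each entry towards zero.

\paragraph{Removing the drift.}
Let $Z_i=y_0[i]/(\beta b[i])$, and let $K_i$ be the integer nearest to $Z_i/2$. Call $i$ \emph{waiting} at time $t$ if $2|K_i|>t$, and \emph{active} otherwise. Define
\[
\ell_t[i]=\beta b[i]\sign(K_i)(2|K_i|-t)_+,\qquad d_t=y_t-\ell_t,\qquad e_t=s_t-\frac{\ell_t-\ell_{t+1}}{\beta}.
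\]
Then $e_t[i]=s_t[i]$ for active $i$, and $e_t[i]=s_t[i]-b[i]\sign(K_i)$ for waiting $i$.

The entries of $\ell_t$ are independent and symmetric, with $|\ell_t[i]|\le2|y_0[i]|$. Hence $\EE e^{\lambda\ell_t[i]}\le e^{2\lambda^2\sigma^2}$ for all $\lambda$. A $\frac12$-net of the unit sphere of $\col(A)$ gives
\[
\Pr(\|P\ell_t\|>\delta\|b\|)\le5^ne^{-\delta^2R^2n/32},
\]
and the same bound holds for $Py_0$. Outside probability $R^{-n}/2$, we may therefore assume that $\|u_0\|\le\delta\|b\|$ and that $\|P\ell_t\|\le\delta\|b\|$ for all $t\le R+2$. By~\eqref{eq:split}, $\|u_t\|\le4\|b\|$ for all $t$, which proves the theorem for $t>R$. From now on, $t\le R+1$.

Since $Qd_{t+1}=Qd_t-\beta Qe_t$,
\[
\|Qd_{t+1}\|^2-\|Qd_t\|^2=Y_t+2\beta\ip{Pd_t}{Pe_t}-2\beta^2\|Pe_t\|^2,
\]
where $Y_t=\beta^2\|e_t\|^2-2\beta\ip{d_t}{e_t}+\beta^2\|Pe_t\|^2$. The vectors $Pd_t$ and $Pe_t$ are within $4\delta\|b\|$ of $u_t$ and $p_t$, respectively. Adding~\eqref{eq:Penergy}, we find that $H_t=\|Qd_t\|^2+\|u_t\|^2$ satisfies
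\begin{equation}\label{eq:H}
H_{t+1}-H_t\le Y_t+C\big((1-\beta)_++\delta\big)\|b\|^2 .
\end{equation}

\paragraph{A periodic bound for $Y_t$.}
Put $h=Pe_t$, $z_i=y_t[i]/(\beta b[i])$ and $\kappa_i=h[i]/b[i]$. Then $\|h\|\le2\|b\|$, and $\|h\|^2=2\ip{h}{e_t}-\|h\|^2$. So $Y_t/(\beta^2\|b\|^2)$ is a sum over $i$, with weights $w_i$, of the following terms.

An active index contributes $1-2|z_i|+2\kappa_i\sign(z_i)-\kappa_i^2$, which is at most $F^0(z_i,\kappa_i)$.

For a waiting index, let $\omega=\sign(K_i)$. If $\sign(z_i)=\omega$, then $e_t[i]=0$ and the term is $-\kappa_i^2$. Otherwise $e_t[i]=-2\omega b[i]$, and the term is
\[
4-4\big(|z_i|+2|K_i|-t\big)-4\omega\kappa_i-\kappa_i^2\le-4|z_i|-4\omega\kappa_i-\kappa_i^2 .
\]
Replacing $\kappa_i$ by $[\kappa_i]_2$ does not decrease either bound. By~\eqref{eq:saw}, in both cases the term is at most the value at $(z_i,\kappa_i)$ of the admissible function
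\[
\tilde F^{\omega}(z,\kappa)=4\big(-\omega[\kappa]_2-(1-\omega r(z))\big)_+-[\kappa]_2^2 .
\]

\paragraph{Expectations.}
Fix an index and drop it from the notation. Then $Z$ is centered normal with standard deviation $\tau=\sigma/(\beta b[i])\ge2/3$; let $\varphi$ be its density. With $J=\lfloor t/2\rfloor$ and $x=2J+1\ge t$, the index is waiting exactly when $|Z|>x$, up to a null event. Put
\[
a_t=\int_t^\infty|\varphi''|+e^{-\tau^2/128}.
\]

Let $f$ be bounded and $2$-periodic with mean zero. Then
\[
\EE[f(Z);|Z|>x]=\int_{-1}^1f(v)\sum_{K>J}\big(\varphi(2K+v)+\varphi(2K-v)-2\varphi(2K)\big)\,dv .
\]
The $K$th summand is at most $\int_{2K-1}^{2K+1}|\varphi''|$ in absolute value. Also $|\EE f(Z)|\le4\|f\|_\infty e^{-\pi^2\tau^2/2}$, by the bound $\nu_i\le2q$. Therefore
\begin{equation}\label{eq:meanzero}
\big|\EE[f(Z);\text{waiting}]\big|+\big|\EE[f(Z);\text{active}]\big|\le C\|f\|_\infty a_t .
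\end{equation}
For a fixed shift of $z$ and a fixed $\kappa$, this bounds the expected contribution of $F^0$ by $Ca_t$.

In $\tilde F^\omega$, the positive part vanishes for at least one of the two values of $\omega$. For the other, its integral over a period is at most $2[\kappa]_2^2$. Moreover,
\[
\sum_{K>J}\varphi(2K-1)\le\varphi(x)+\tfrac12\Pr(Z>x).
\]
The probability of waiting is $2\Pr(Z>x)$, so the expected contribution of $\tilde F^\omega$ is at most
\[
[\kappa]_2^2\big(2\varphi(x)-\Pr(Z>x)\big).
\]
If $\tau^2\ge48$ and $x\le\tau^2/8$, this is non-positive, because $\Pr(Z>x)\ge4\varphi(x+4)\ge4e^{-2/3}\varphi(x)$. In the remaining cases it is at most $Ce^{-\tau^2/128}$. The total expected contribution of the index is thus at most $Ca_t$.

\paragraph{Conclusion.}
Let $\bar a_t$ be the average of $a_t$ over the indices, with weights $w_i$. Then $\nu\le2\bar a_t$. Since $\int_0^\infty(1+v)|\varphi''(v)|\,dv\le C/\tau$,
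\begin{equation}\label{eq:suma}
\sum_{j\le t}\bar a_j\le C\,\frac{\|b\|_\infty}\sigma+(t+1)e^{-c\sigma^2/\|b\|_\infty^2}.
\end{equation}

We apply Lemma~\ref{lem:unif} a bounded number of times for each $t\le R+1$, with $\Xi$ the ball of radius $CR\|b\|$ in $\col(A)$. As $\delta^2M\ge C_1^2n\log R$, all applications succeed outside probability $R^{-n}/2$ when $C_1$ is large. By~\eqref{eq:lattice} and the previous two steps,
\begin{equation}\label{eq:Y}
Y_t\le C(\bar a_t+\delta)\|b\|^2 .
\end{equation}

Next, let $g(z)=\dist(z,2\ZZ)^2$, whose mean is $1/3$. By~\eqref{eq:lattice}, the number $(Qd_t)[i]/(\beta b[i])$ is congruent modulo $2$ to $Z_i+(\xi_t-Pd_t)[i]/(\beta b[i])$ if $i$ is waiting, and to this number plus $t$ if $i$ is active. Also $\xi_t-Pd_t\in\Xi$. Lemma~\ref{lem:unif}, applied to the corresponding translates of $-g$, and~\eqref{eq:meanzero} give
\[
\|Qd_t\|^2\ge\beta^2\|b\|^2\big(\tfrac13-C(\bar a_t+\delta)\big).
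\]
Applied to $g$ at $t=0$ and $\xi=0$, they give
\[
\|Qd_0\|^2\le\|d_0\|^2=\beta^2\|b\|^2\sum_iw_ig(Z_i)\le\beta^2\|b\|^2\big(\tfrac13+C(\bar a_0+\delta)\big).
\]
Now sum~\eqref{eq:H} and use~\eqref{eq:Y}. The terms $\beta^2\|b\|^2/3$ cancel, leaving
\[
\|u_t\|^2\le C\|b\|^2\Big(\sum_{j\le t}\bar a_j+(t+1)\big((1-\beta)_++\delta\big)\Big).
\]
Together with~\eqref{eq:suma} and $\beta p_t=u_{t+1}-(1-\beta)u_t$, this proves the theorem for white noise.

For a box start, almost surely $K_i=0$ for all $i$. Then $\ell_t=0$, every index is active, and each $Z_i$ is exactly uniform on $[-1,1]$. The same proof applies with $a_t=0$, and with $\|b\|_\infty$ in place of $\sigma$ in the bounds on $M$ and $\|Py_0\|$.

\subsection{Proof of Theorem~\ref{thm:few}}

By scaling, assume $\|x_0\|=1$. Write $Q=WW^T/m$, where $W\in\RR^{m\times k}$ satisfies $W^TW=mI$, and let $\gamma_i\in\RR^k$ be the rows of $W$. Given $Ax_0$, the space $\col(A)^\perp$ is a uniformly random $k$-dimensional subspace of $(Ax_0)^\perp$. We may therefore obtain $W$ from $k$ independent standard Gaussian vectors by Gram-Schmidt orthogonalization against $Ax_0$. This changes them by an amount whose norm is bounded in probability. Hence the empirical law of $(b[i],\gamma_i)$ converges in probability, in the Wasserstein-$2$ metric, to the law of $(|Z|,\Gamma)$, where $Z\sim N(0,1)$ and $\Gamma\sim N(0,I_k)$ are independent.

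Fix a small $\delta>0$, and let $\II=\{i:\ b[i]\le\delta\|\gamma_i\|\}$. We claim that, with probability tending to one,
\begin{equation}\label{eq:few1}
|\II|\le C\delta m,\qquad \sum_{i\in\II}b[i]\|\gamma_i\|\le C\delta^2m,\qquad \Big\|\sum_{i\notin\II}y_0[i]\gamma_i\Big\|\le\delta^3m,
\end{equation}
and, for all $\lambda\in\RR^k$ with $\|\lambda\|\le\delta$,
\begin{equation}\label{eq:few2}
\frac2m\sum_{i:\,b[i]<|\ip{\gamma_i}\lambda|}b[i]\,|\ip{\gamma_i}\lambda|-\frac1m\sum_{i\in\II}b[i]\,|\ip{\gamma_i}\lambda|\ \ge\ \frac{4\|\lambda\|^3-(k+1)\delta^2\|\lambda\|}\pi-C\delta^4 .
\end{equation}
The last bound in~\eqref{eq:few1} is Chebyshev's inequality for the random signs, since the conditional second moment is at most $km\|b\|_\infty^2$. The other bounds follow from the convergence of the empirical law. The convergence is uniform in $\lambda$, because the integrands grow at most quadratically and, for each $\lambda$, are jointly continuous in all their variables at almost every point of the limit law. To evaluate the limits, note that $|Z|$ has density $\sqrt{2/\pi}\,(1-O(v^2))$ at $v\ge0$, that $\EE|\Gamma_1|^3=2\sqrt{2/\pi}$, and that $\EE|\Gamma_1|\|\Gamma\|^2=(k+1)\sqrt{2/\pi}$.

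Let $\mathcal F$ be the convex set of vectors $v$ with $|v|\le b$ that agree with $y_0$ outside $\II$. By~\eqref{eq:few1}, there is an absolute constant $C_2$ such that $\|Qv\|\le C_2\delta^2\sqrt m$ for all $v\in\mathcal F$. We prove by induction that
\begin{equation}\label{eq:ind}
\|Qy_t\|\le(\delta-C_2\delta^2)\sqrt m\qquad\text{and}\qquad s_j\in\mathcal F\ \text{ for all } j<t .
\end{equation}
This holds at $t=0$ for small $\delta$, because $y_0\in\mathcal F$.

Assume~\eqref{eq:ind} at time $t$. Define $q_0=y_0$ and $q_{j+1}=(1-\beta)q_j+\beta s_j$. Since $\beta\le1$, we have $q_t\in\mathcal F$. By~\eqref{eq:split}, $Pq_t=u_t$, so
\[
y_t=q_t+W\lambda,\qquad\text{where}\quad W\lambda=Qy_t-Qq_t\quad\text{and}\quad\|\lambda\|\le\delta .
\]
For $i\notin\II$, we have $|\ip{\gamma_i}\lambda|<b[i]$ and $q_t[i]=y_0[i]$. These entries keep their initial signs, so $s_t\in\mathcal F$.

If $\|Qy_t\|\le(\delta-2C_2\delta^2)\sqrt m$, then~\eqref{eq:ind} holds at time $t+1$ by~\eqref{eq:split}. Otherwise $\|\lambda\|\ge\delta-3C_2\delta^2$. An index with $b[i]<|\ip{\gamma_i}\lambda|$ lies in $\II$, and $s_t[i]$ then has the sign of $\ip{\gamma_i}\lambda$. Bounding the other terms of $\II$ below by $-b[i]|\ip{\gamma_i}\lambda|$, and using~\eqref{eq:few1} and~\eqref{eq:few2}, we get
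\[
\ip{Qy_t}{s_t}=\ip{W\lambda}{s_t}+\ip{Qq_t}{Qs_t}\ge\Big(\frac{3-k}\pi\,\delta^3-C\delta^4\Big)m .
\]
Since $k\le2$ and $\|Qs_t\|^2\le C_2^2\delta^4m$, for small $\delta$ this gives
\[
\|Qy_{t+1}\|^2-\|Qy_t\|^2=-2\beta\ip{Qy_t}{s_t}+\beta^2\|Qs_t\|^2<0 .
\]
The induction is complete.

Thus only entries in $\II$ ever change sign, and we may choose $\delta$ so that $|\II|\le\min\{\varepsilon,\frac14\}m$. Given $Ax_0$, each point of $\B$ other than $\pm Ax_0$ lies in $\col(A)$ with probability zero. With probability tending to one, $y_0$ differs from each of $\pm Ax_0$ in at least $m/3$ entries. Hence $s_t\notin\col(A)$ for every $t$. Finally, $\|y_{t+1}-y_t\|\ge\beta\|Qs_t\|$, and the right side takes finitely many values, all positive. So $y_t$ does not converge.

\end{document}
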